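# Conditionally Tight Data Reduction for Egalitarian and Equitable Sequences of Committees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In each of $\tau$ levels, each of $n$ agents nominates at most one of $m$ candidates, and at most $k$ candidates are elected. Every level must satisfy at least $x$ agents. Every agent must be satisfied at least $y$ times in the egalitarian problem (GCSE), and exactly $y$ times in the equitable problem (QCSE). Deltl, Fluschnik, and Bredereck (IJCAI 2023) proved both problems fixed-parameter tractable in $k+\tau$ and asked for kernels of size polynomial in $k$ when $\tau$ is constant.

We give such kernels and determine the exponent of $k$ in the size of an optimal compression, for GCSE with any fixed $\tau\ge2$ and QCSE with any fixed $\tau\ge3$. If $x$ is polynomially bounded in $k$, the exponents are $\tau$ and $\tau-1$. They are optimal unless $\mathrm{NP}\subseteq\mathrm{coNP}/\mathrm{poly}$. For unrestricted $x$ they are $\tau+1$ and $\tau$. These are optimal unless unsatisfiable 3-CNF formulas with $N$ variables and clauses can be recognized in nondeterministic time $2^{O(N^{1-\delta})}$ for some $\delta>0$. Under the same assumptions we determine the exponents for $m$.

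For unbounded $\tau$, we lower the exponential factor of the running time from $2^{k\tau^2}$ to $\tau^{k\tau}$. We also show that QCSE has a polynomial kernel for $m+\tau$, but none for $k+\tau$ unless $\mathrm{NP}\subseteq\mathrm{coNP}/\mathrm{poly}$.

## 1 Prologue

Suppose that a large electorate chooses a few small committees, one for each day of an event or each course of a meal. The outcome has a short description, but the list of nominations does not. How much of this list must we keep in order to decide whether a fair outcome exists? The answer depends on the notion of fairness.

**Example 1.** Two guests nominate (soup, fish, cake) and (soup, fish, fruit) for a three-course menu. If all guests must be satisfied equally often, then cake is served if and only if fruit is. We may treat the two as one dessert that occupies two places on the menu. If the guests only need to be satisfied often enough, this step is invalid. In either case, a third guest who repeats the first guest's nominations cannot simply be deleted, since she changes how many guests each course satisfies.

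We will see that each of these two effects changes the exponent of optimal data reduction by one. The problems are those of Deltl, Fluschnik, and Bredereck [7].

**Egalitarian Committee Sequence Election (GCSE)**
**Input:** Agents $A$ with $|A|=n$, candidates $C$ with $|C|=m$, nominations $u_1,\dots,u_\tau\colon A\to C\cup\{\emptyset\}$, and $k,x,y\in\mathbb N_0$.
**Question:** Are there $C_1,\dots,C_\tau\subseteq C$, each of size at most $k$, such that $u_t(a)\in C_t$ holds for at least $x$ agents $a$ in every level $t$, and for at least $y$ levels $t$ for every agent $a$?

**Equitable Committee Sequence Election (QCSE)** requires exactly $y$ levels for every agent.

**Related Work.** Deltl et al. [7, Theorem 1] show that GCSE becomes NP-hard at $\tau=2$ and QCSE at $\tau=3$. The same theorem excludes kernels of size $O(m^{2-\varepsilon})$ for two-level GCSE unless $\mathrm{NP}\subseteq\mathrm{coNP}/\mathrm{poly}$, using a result of Jansen [12]. They solve both problems in time $2^{k\tau^2}\operatorname{poly}(n+m+\tau)$ [7, Theorem 3]. They leave open whether either problem has a polynomial kernel in $k$ for constant $\tau$, and whether QCSE has one in $k+\tau$ or in $m+x+\tau$. Later work treats egalitarian rules for additive utilities [2] and egalitarian welfare in temporal approval voting [8].

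Both problems are partite hitting set problems with weights. Sunflowers [9] reduce $d$-Hitting Set to $O(k^d)$ sets (see [4]), and Dell and van Melkebeek [6] proved the matching lower bound. Kratsch and Wahlström [15] study kernels for exact hitting constraints, and Etscheid et al. [10] give a kernel of size $O(k^{4d})$ for Weighted $d$-Hitting Set.

Closest to our results on unrestricted $x$ is the work of Jansen, Roy, and Włodarczyk [14]. They show that weights written in *binary* raise the compression exponent of exact-weight hyperclique problems by one. Our weights count agents and are therefore written in *unary*. A polynomial-time composition can give them only logarithmically many bits, so it cannot establish such an increase. We instead use exponential-time reductions. We combine them with counting in the style of Fortnow and Santhanam [11], and with an idea from [20]: collisions of a compression certify that branches of a search for a satisfying assignment may be deleted.

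**Our Contributions.** We extend the classification by number of levels in [7, Theorem 1] to matching compression bounds for every NP-hard value of $\tau$.

| | $p=k$, $x\le k^{O(1)}$ | $p=k$, any $x$ | $p=m$, $x\le m^{O(1)}$ | $p=m$, any $x$ |
|---|---|---|---|---|
| GCSE, fixed $\tau\ge2$ | $\tau$ | $\tau+1$ † | $\tau$ | $\tau$ |
| QCSE, fixed $\tau\ge3$ | $\tau-1$ | $\tau$ † | $1$ | $2$ † |

*Table 1: Summary of Theorems 1, 2, and 4. An entry $d$ means that there is a compression of size $O(p^d\log(p+2))$, but none of size $O(p^{d-\varepsilon})$ for any $\varepsilon>0$. Lower bounds marked † assume Hypothesis 1 below. The others assume $\mathrm{NP}\not\subseteq\mathrm{coNP}/\mathrm{poly}$.*

We also obtain the following.

- All these compressions yield polynomial problem kernels, which answers the closing question of [7]. For $\tau\ge3$ the kernels are larger by only a logarithmic factor.
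- For unbounded $\tau$, QCSE has a polynomial kernel in $m+\tau$, but none in $k+\tau$ unless $\mathrm{NP}\subseteq\mathrm{coNP}/\mathrm{poly}$. This settles both open entries of the overview figure in [7].
- Both problems are solvable in time $\tau^{k\tau}\operatorname{poly}(n+m+\tau)$. This improvement of [7, Theorem 3] needs only the usual branching for hitting sets.

Proofs of statements marked $\star$ are in the appendix.

## 2 Preliminaries and Basic Observations

We write $[b]=\{1,\dots,b\}$ and take logarithms to base two. When $\tau$ is fixed, hidden constants may depend on it. As in [7], the input lists all agents individually.

A *compression* of size $f(p)$ maps, in polynomial time, an instance with parameter $p$ to an equivalent instance of some fixed language with at most $f(p)$ bits. It is a *problem kernel* if that language is the problem itself. Lower bounds for compressions thus apply to kernels.

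**Lemma 1** ([1, 6, 11]). *Suppose that a polynomial-time algorithm takes $T$ instances of an NP-hard problem, of size at most $s$ and from one class of a polynomial equivalence relation, and outputs an instance of a parameterized problem $\Pi$ that is a yes-instance if and only if some input is. Let $p$ be the parameter of the output. Unless $\mathrm{NP}\subseteq\mathrm{coNP}/\mathrm{poly}$:*

1. *if $p\le T^{1/d}s^{O(1)}$ for a fixed integer $d\ge1$, then $\Pi$ has no compression of size $O(p^{d-\varepsilon})$ for any $\varepsilon>0$;*
2. *if $p\le(s+\log T)^{O(1)}$, then $\Pi$ has no compression of polynomial size.*

We use the equivalence relation only to make a few polynomially bounded numbers equal across the inputs. Our second assumption is the following.

**Hypothesis 1.** *There is no $\delta>0$ such that the unsatisfiable 3-CNF formulas with at most $N$ variables and at most $N$ clauses can be recognized in nondeterministic time $2^{O(N^{1-\delta})}$.*

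This is a nondeterministic version, in the manner of [3], of the Satisfiability Hypothesis of Stearns and Hunt (see [18]). The recent subexponential algorithms for 3-SAT do not contradict it, since their exponents are $N^{1-o(1)}$ (see [16]). None of our results assumes the ETH.

**Basic Observations.** Let $V_t$ be the set of pairs $(t,c)$ such that $c$ is nominated in level $t$. We call the members of $V=\bigcup_tV_t$ *elements*. The *ballot* of an agent is the set of elements she nominates, and $\mathcal E$ is the set of distinct ballots. The *weight* $w(v)$ is the number of agents nominating $v$.

For $S\subseteq V$ write $S_t=S\cap V_t$. Then $S$ is a solution if $|S_t|\le k$ and $w(S_t)\ge x$ for all $t$, and $S$ hits every ballot at least $y$ times (GCSE) or exactly $y$ times (QCSE). We may assume $1\le k\le m$, $x\le n$, and $y\le\tau$.

Our reductions produce *generalized instances*, which always have $y=1$. Such an instance consists of

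- disjoint sets $V_1,\dots,V_\tau$, each with its own budget $k_t\in\mathbb N_0$ and threshold $x_t\in\mathbb N_0$, and
- a set $\mathcal E$ of ballots, each with at most one element per level and with a multiplicity $\mu(e)\in\mathbb N_0$.

The weights are $w(v)=\sum_{e\ni v}\mu(e)$. Ballots of multiplicity zero must be satisfied as well.

**Lemma 2** ($\star$). *For both problems, a generalized instance can be turned into an equivalent ordinary instance with the same $\tau$, with $y=1$, $k=1+\max_tk_t$, and $m\le k+\max_t|V_t|$. The time is polynomial in its size and in the values of its numbers. If all thresholds are zero, we can instead achieve $x=0$ and $k=\max_tk_t$.*

## 3 Intractability

We first set $x=0$. Afterwards we show how much more information the committee scores can carry.

### 3.1 Every Level Raises the Exponent

**Theorem 1.** *Unless $\mathrm{NP}\subseteq\mathrm{coNP}/\mathrm{poly}$, the following hold for every $\varepsilon>0$, even if $x=0$ and $y=1$.*

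1. *For fixed $\tau\ge2$, GCSE has no compression of size $O(k^{\tau-\varepsilon})$ or $O(m^{\tau-\varepsilon})$.*
2. *For fixed $\tau\ge3$, QCSE has no compression of size $O(k^{\tau-1-\varepsilon})$ or $O(m^{1-\varepsilon})$.*
3. *QCSE with $k=1$ has no compression of size polynomial in $\tau$.*

All thresholds and multiplicities in this subsection are zero. We show that one additional level can select among $b$ instances, and then give a base case for each problem.

**Construction 1.** Take $b$ generalized instances with the same number of levels and the same budgets. For GCSE let them share their elements, and for QCSE make their elements disjoint. Form their union. Add a level with elements $h_1,\dots,h_b$ and budget $b-1$, and insert $h_i$ into every ballot of instance $i$. The old budgets remain unchanged. ⋄

**Lemma 3.** *Construction 1 yields a yes-instance if and only if some input is a yes-instance.*

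*Proof.* ($\Rightarrow$) A solution omits some $h_i$. Its restriction to the elements of instance $i$ solves that instance.

($\Leftarrow$) Extend a solution of instance $i$ by all $h_{i'}$ with $i'\ne i$. Then all ballots are hit. For QCSE, disjointness ensures that each is hit only once. ∎

#### 3.1.1 Two Egalitarian Levels

Constraint Bipartite Vertex Cover asks whether a bipartite graph has a vertex cover with at most $\kappa_1$ left and $\kappa_2$ right vertices. It is NP-hard [17]. The quadratic lower bound for it is due to Jansen [12]. We need an explicit composition to which Construction 1 applies.

**Construction 2.** Take instances $G_{ij}$, $i,j\in[b]$, padded to $s$ vertices per side and with common budgets $\kappa_1,\kappa_2\le s$. Put $M=s+1$.

Level 1 consists of disjoint sets $P_i$ of size $2M$ and $Q'_j$ of size $M$. Level 2 consists of disjoint sets $P'_i$ of size $3M$ and $Q_j$ of size $M$. The ballots are all pairs between $P_i$ and $P_i'$, all pairs between $Q'_j$ and $Q_j$, and the edges of $G_{ij}$, placed between the first $s$ elements of $P_i$ and of $Q_j$. Set
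$$k_1=(2b-1)M+\kappa_1,\qquad k_2=(b+2)M+\kappa_2.\qquad\diamond$$

**Lemma 4.** *Construction 2 yields a yes-instance of GCSE if and only if some $G_{ij}$ is a yes-instance.*

*Proof.* ($\Rightarrow$) Let $S$ be a solution. Suppose that $\alpha$ of the sets $P_i$ and $\beta$ of the sets $Q_j$ are not contained in $S$. Their primed partners are then contained in $S$. Since $\kappa_1,\kappa_2<M$,
$$2(b-\alpha)+\beta\le2b-1,\qquad(b-\beta)+3\alpha\le b+2.$$
Thus $3\alpha-2\le\beta\le2\alpha-1$. Together with $\beta\ge0$, this gives $\alpha=\beta=1$. For the two exceptional sets $P_i$ and $Q_j$, the remaining budgets are $\kappa_1$ and $\kappa_2$. Hence $G_{ij}$ is a yes-instance.

($\Leftarrow$) Take a solution of $G_{ij}$ together with $P'_i$, $Q'_j$, all $P_{i'}$ with $i'\ne i$, and all $Q_{j'}$ with $j'\ne j$. ∎

#### 3.1.2 Three Equitable Levels

In Multicolored Biclique, each side of a bipartite graph is split into $\eta\ge1$ color classes, and we seek a biclique with one vertex from every class. The problem is NP-hard, and the graph $G$ below follows a composition of Dell and Marx [5].

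**Construction 3.** Take instances $G_{ij}$, $i,j\in[b]$, with common $\eta\le s$ and with every class padded to $s$ vertices. Build a graph $G$ on disjoint colored sets $L_1,\dots,L_b,R_1,\dots,R_b$. Place $G_{ij}$ between $L_i$ and $R_j$, respecting colors. Inside each of the $2b$ sets, join all pairs of differently colored vertices. Let $\nu=|V(G)|$ and $\sigma=2\eta$.

Level 1 has an element $e_{\{u,v\}}$ for every edge of $G$. Level 2 has an element $f_{u,v}$ for every ordered pair of distinct vertices. Level 3 has an element $p_u$ for every vertex. The ballot of the ordered pair $(u,v)$ consists of $p_u$, $f_{u,v}$, and, if it exists, $e_{\{u,v\}}$. Set
$$k_1=\tbinom\sigma2,\qquad k_2=\sigma(\nu-\sigma),\qquad k_3=\nu-\sigma.\qquad\diamond$$

**Lemma 5.** *Construction 3 yields a yes-instance of QCSE if and only if some $G_{ij}$ is a yes-instance.*

*Proof.* A clique of $G$ meets at most one $L_i$ and at most one $R_j$, and has at most one vertex of each color in either. Hence $G$ has a clique of size $\sigma$ if and only if some $G_{ij}$ is a yes-instance.

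($\Rightarrow$) For a solution $S$, the set $P=\{u:p_u\notin S\}$ has size at least $\sigma$. The $|P|(\nu-1)$ ballots $(u,v)$ with $u\in P$ must be hit in the first two levels. These levels hit at most $2k_1+k_2=\sigma(\nu-1)$ ballots. So equality holds: $|P|=\sigma$, and $S$ contains $\binom\sigma2$ edge elements, each with both endpoints in $P$. Thus $P$ is a clique.

($\Leftarrow$) Let $P$ be a clique of size $\sigma$. Select $p_u$ for $u\notin P$, select $e_{\{u,v\}}$ for $u,v\in P$, and select $f_{u,v}$ for $u\in P$ and $v\notin P$. This meets the budgets and hits every ballot exactly once. ∎

*Proof of Theorem 1.* By repeating inputs, we may assume that their number $T$ has the form required below. Each case ends by applying Lemmas 2 and 1.

(1) Let $T=b^\tau$. Apply Construction 2 to groups of $b^2$ inputs, and then Construction 1 in $\tau-2$ rounds. All budgets and level sizes are $O(bs)$.

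(2) Let $T=b^{\tau-1}$. Apply Construction 3, and then Construction 1 in $\tau-3$ rounds. All budgets are at most $b\cdot s^{O(1)}$. For the parameter $m$, let $T=b^2$ and add $\tau-3$ empty levels to Construction 3. All budgets and level sizes are then at most $T\cdot s^{O(1)}$.

(3) QCSE is NP-hard for $x=0$ and $k=y=1$ [7, Theorem 2]. Take $T=2^q$ such instances with the same number of levels, and apply Construction 1 with $b=2$ in $q$ rounds. This adds $\log T$ levels, each of budget one. ∎

### 3.2 Committee Scores Raise It Once More

**Theorem 2.** *Under Hypothesis 1, the following hold for every $\varepsilon>0$, even if $y=1$.*

1. *For fixed $\tau\ge2$, GCSE has no compression of size $O(k^{\tau+1-\varepsilon})$.*
2. *For fixed $\tau\ge3$, QCSE has no compression of size $O(k^{\tau-\varepsilon})$ or $O(m^{2-\varepsilon})$.*

We store a table of partial truth assignments in the weights. A solution selects one entry of the table, and two thresholds force it to extend this entry to a satisfying assignment. A small compression must confuse two different tables, and this lets us discard an entry. The reductions pass through the following promise problem.

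**Closed Subset Sum (CSS)**
**Input:** Items $J$, implications $D\subseteq J\times J$, values $\operatorname{val}\colon J\to\mathbb N_0$, a list of positive integer *targets*, and $\kappa\in\{0,\dots,|J|\}$.
**Question:** Is there a closed set $X\subseteq J$ whose total value $\operatorname{val}(X)$ is a target? Here $X$ is *closed* if $z\in X$ and $(z,z')\in D$ imply $z'\in X$.
**Promise:** Every such $X$ has size $\kappa$.

**Lemma 6.** *Let $\psi$ be a 3-CNF formula with $N=rB\ge2$ variables and at most $2N$ clauses, all nonempty. Let $\mathcal A$ be a set of assignments to a fixed block of $B$ variables. In polynomial time we can construct a CSS instance that is a yes-instance if and only if some member of $\mathcal A$ extends to a satisfying assignment. It has $|J|+|D|=O(Nr)$ and $|\mathcal A|$ targets, and all its numbers are at most $2^{O(B\log N)}$.*

*Proof.* Create a *group* of items, called *options*, for every variable and every clause. A variable group has one option for each of the two literals. A clause group has one option for each literal of the clause, and this option implies the same literal in its variable group.

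Split the groups into at most $3B$ *batches* of at most $r$ groups each. For any two options from different groups of one batch, add a *pair item* that implies both. Then $|J|+|D|=O(Br^2)=O(Nr)$.

For $\alpha\in\mathcal A$, consider the following conditions on a set $X\subseteq J$.

- For every batch, say of $\rho$ groups, $X$ contains exactly $\rho$ of its options.
- For every such batch, $X$ contains exactly $\binom\rho2$ of its pair items.
- For every block variable $v$, $X$ contains the positive option of $v$ if and only if $\alpha(v)$ is true.

Suppose that $X$ is closed and satisfies these conditions. In every batch, each of the $\binom\rho2$ pairs of selected options must have a pair item. So $X$ contains exactly one option of every group, and the implications show that it encodes a satisfying extension of $\alpha$. Conversely, given a satisfying extension, select its literals, one true literal in each clause, and all pair items between selected options. This set is closed and satisfies the conditions.

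There are at most $7B$ conditions. Number them by $h=0,1,\dots$ and write them as $|X\cap J_h|=n_h(\alpha)$, where $J_h$ does not depend on $\alpha$. Set
$$\operatorname{val}(z)=\sum_{h:\,z\in J_h}(|J|+1)^h,$$
and give $\alpha$ the positive target $\sum_hn_h(\alpha)(|J|+1)^h$. No carries occur in base $|J|+1$, so $\operatorname{val}(X)$ equals this target if and only if all conditions hold. The batch conditions fix $|X|$, which defines $\kappa$. ∎

Both reductions from CSS arrange the targets in the same way. Suppose that there are $b^d$ targets, with $b,d\ge2$. Index them as $W(\pi,i,j)$ with $\pi\in[b]^{d-2}$ and $i,j\in[b]$. Let $I=\{\pm1,\dots,\pm b\}$ and $g=|I|\ge4$. Extend $W$ to all *addresses* $\omega=(\pi,i,j)\in[b]^{d-2}\times I\times I$ by
$$W(\pi,i,j)=\operatorname{sgn}(ij)\,W(\pi,|i|,|j|).$$

For fixed $\pi$, every row and every column of this $g\times g$ table sums to zero. The *cross* of $\omega$ consists of the $2g-1$ addresses in its row or column, and $W$ sums to $-W(\omega)$ over the cross. Since values are nonnegative, $\operatorname{val}(X)$ is a target if and only if it equals some $W(\omega)$. Finally, put
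$$\Lambda=\operatorname{val}(J),\qquad M=\Lambda+2g\max_\omega|W(\omega)|+1.$$

#### 3.2.1 Reading a Table with Egalitarian Committees

**Construction 4.** Let $d=\tau\ge2$. Each level $\ell\in\{1,2\}$ contains a copy $z^\ell$ of every item, *selectors* $p_i^\ell,q_i^\ell$ for $i\in I$, and a *cell* $c_\omega^\ell$ for every address. Each level $t\ge3$ contains *guards* $h_{t,1},\dots,h_{t,b}$. Let $H_\pi=\{h_{t,\pi_{t-2}}:3\le t\le\tau\}$. The ballots are:

- **(a)** $\{z^1,z^2\}$ for $z\in J$, and $\{(z')^1,z^2\}$ for $(z,z')\in D$;
- **(b)** $\{p_i^1,p_{i'}^2\}$ and $\{q_i^1,q_{i'}^2\}$ for distinct $i,i'\in I$;
- **(c)** $H_\pi\cup\{p_i^\ell,c_\omega^{3-\ell}\}$ and $H_\pi\cup\{q_j^\ell,c_\omega^{3-\ell}\}$ for $\omega=(\pi,i,j)$ and $\ell\in\{1,2\}$.

We prescribe weight zero for selectors and guards, and
$$w(z^\ell)=\operatorname{val}(z),\qquad w(c^1_\omega)=M+W(\omega),\qquad w(c^2_\omega)=M-W(\omega).$$
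Levels $t\ge3$ have budget $b-1$ and threshold zero. For the first two levels, set
$$\begin{aligned}k_1&=\kappa+4g-3,&x_1&=(2g-1)M,\\k_2&=|J|-\kappa+4g-3,&x_2&=(2g-1)M+\Lambda.\end{aligned}$$

To realize the prescribed weights, give all ballots above multiplicity zero. For $\ell\in\{1,2\}$, add an element $o^\ell$ to level $\ell$ and a ballot $\{o^\ell\}$ of multiplicity zero. For every other element $v$ of level $\ell$, add the ballot $\{v,o^{3-\ell}\}$ with multiplicity $w(v)$. Increase $k_\ell$ by one and $x_\ell$ by the resulting weight of $o^\ell$. ⋄

Every solution contains $o^1$ and $o^2$, which hit all ballots added in the last step. We can therefore ignore that step and work with the prescribed weights.

**Lemma 7.** *Construction 4 yields a yes-instance of GCSE if and only if the CSS instance is a yes-instance.*

*Proof.* For $X\subseteq J$ and $\omega=(\pi,i,j)$, let $S(X,\omega)$ consist of

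- $z^1$ for $z\in X$ and $z^2$ for $z\notin X$,
- all selectors except $p_i^1,p_i^2,q_j^1,q_j^2$,
- the cells of the cross of $\omega$ in both levels, and
- all guards outside $H_\pi$.

Its weights in the first two levels are
$$x_1+\operatorname{val}(X)-W(\omega)\qquad\text{and}\qquad x_2-\operatorname{val}(X)+W(\omega).\tag{1}$$

($\Leftarrow$) Let $X$ be closed with $\operatorname{val}(X)=W(\omega)$. Then $S(X,\omega)$ hits all ballots. It meets the budgets because $|X|=\kappa$, and the thresholds by (1).

($\Rightarrow$) Let $S$ be a solution. It omits a guard in every level $t\ge3$, so we can fix $\pi$ with $S\cap H_\pi=\emptyset$. For $\ell\in\{1,2\}$, let $\gamma_\ell$ count the selected cells and $\sigma_\ell$ the omitted selectors of level $\ell$. All item copies of a level together with $2g-2$ cells weigh less than $(2g-1)M$. Hence $\gamma_\ell\ge2g-1$.

We claim that
$$\gamma_{3-\ell}-\sigma_\ell\ge2g-3,\tag{2}$$
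with equality only if level $\ell$ omits exactly two selectors $p_i^\ell,q_j^\ell$ and the selected cells of level $3-\ell$ form the cross of $(\pi,i,j)$. By (c), every omitted selector forces a whole row or column of table $\pi$ in the other level. We distinguish three cases for $\sigma=\sigma_\ell$.

- If $\sigma\le1$, then (2) is strict.
- If $\sigma=2$, then (2) holds, and equality means $\gamma_{3-\ell}=2g-1$. Two rows or two columns would force $2g$ cells, so the selected cells form a cross.
- If $3\le\sigma\le2g$, then $\rho$ rows and $\sigma-\rho$ columns force $g\sigma-\rho(\sigma-\rho)\ge g\sigma-\sigma^2/4$ cells. The concave function $(g-1)\sigma-\sigma^2/4$ has the values $3g-21/4$ and $g^2-2g$ at the ends of this range. Both exceed $2g-3$ since $g\ge4$. So (2) is strict.

This proves the claim. By (a), $S$ contains at least $|J|$ item copies. Therefore
$$|S_1|+|S_2|\ge|J|+4g-\sigma_1-\sigma_2+\gamma_1+\gamma_2\ge|J|+8g-6=k_1+k_2,$$
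and equality holds throughout. Thus $S$ contains exactly one copy of every item, and (2) is tight for both levels. By (b), the two levels omit the same row index $i$ and the same column index $j$.

On the first two levels, $S$ therefore equals $S(X,\omega)$ for $\omega=(\pi,i,j)$ and $X=\{z:z^1\in S\}$. The set $X$ is closed by (a), and (1) gives $\operatorname{val}(X)=W(\omega)$. ∎

#### 3.2.2 Reading a Table with Equitable Committees

For QCSE we cannot add weight by pairing an element with a forced element, as this would forbid selecting it. The weights must come from the ballots of the gadget itself.

**Construction 5.** Let $d=\tau-1\ge2$. The levels contain the following elements.

- Level 1: $z^1$ for every item and $c_\omega$ for every address.
- Level 2: $z^2$ for every item and $f_\omega,f'_\omega$ for every address.
- Level 3: $s_{z,z'}$ for every implication, and selectors $p_{\pi,i},q_{\pi,i}$ for $\pi\in[b]^{\tau-3}$ and $i\in I$.
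- Level $3+\ell$, for $1\le\ell\le\tau-3$: a guard $h_\rho$ for every $\rho\in[b]^\ell$.

Let $H_\pi$ be the set of guards of the nonempty prefixes of $\pi$. The ballots are:

| Ballot | For every | Multiplicity |
|---|---|---|
| $\{z^1,z^2\}$ | $z\in J$ | $\operatorname{val}(z)$ |
| $\{z^1,(z')^2,s_{z,z'}\}$ | $(z,z')\in D$ | $0$ |
| $H_\pi\cup\{c_\omega,f_\omega,p_{\pi,i}\}$ | $\omega=(\pi,i,j)$ | $M-W(\omega)$ |
| $H_\pi\cup\{c_\omega,f'_\omega,q_{\pi,j}\}$ | $\omega=(\pi,i,j)$ | $M$ |

Since the rows of $W$ sum to zero, every selector has weight $gM$, and every guard of level $3+\ell$ has weight $M_\ell=2g^2b^{\tau-3-\ell}M$. Set all budgets to $|J|+|D|+2g$, and set
$$x_1=2M,\quad x_2=\Lambda+(2g-2)M,\quad x_3=(2g-2)gM,\quad x_{3+\ell}=(b-1)M_\ell.\qquad\diamond$$

**Lemma 8.** *Construction 5 yields a yes-instance of QCSE if and only if the CSS instance is a yes-instance.*

*Proof.* The selections that hit the first two kinds of ballots exactly once correspond to the closed sets $X$. They consist of $z^1$ for $z\in X$, of $z^2$ for $z\notin X$, and of $s_{z,z'}$ for the implications with $z\notin X$ and $z'\in X$.

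For $\omega=(\pi,i,j)$, let $S(X,\omega)$ extend this selection by

- $c_\omega$,
- $f_{(\pi,i,j')}$ and $q_{\pi,j'}$ for all $j'\ne j$,
- $f'_{(\pi,i',j)}$ and $p_{\pi,i'}$ for all $i'\ne i$, and
- in level $3+\ell$, the $b-1$ guards $h_\rho$ for which $\rho$ first differs from $\pi$ at position $\ell$.

This set hits every ballot exactly once. In particular, a ballot of a table $\pi'\ne\pi$ is hit only by the guard at the first position where $\pi'$ differs from $\pi$. The set meets all budgets and the thresholds of all levels $t\ge3$.

We have $w(c_\omega)=2M-W(\omega)$. The selected elements $f$ weigh $(g-1)M+W(\omega)$ in total, and the selected elements $f'$ weigh $(g-1)M$. So the weights of the first two levels are again given by (1). Hence $S(X,\omega)$ is a solution if and only if $\operatorname{val}(X)=W(\omega)$.

It remains to show that every solution $S$ has this form. Since $\Lambda<x_1$, it contains some $c_\omega$, say with $\omega=(\pi,i,j)$. It therefore avoids $H_\pi$, $p_{\pi,i}$, and $q_{\pi,j}$.

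We show by induction on $\ell$ that its guards in level $3+\ell$ are those listed above. If $\rho\in[b]^\ell$ differs from $\pi$ before position $\ell$, then $h_\rho$ shares a ballot with a selected guard of an earlier level, so it is not selected. The guard in $H_\pi$ is not selected either. Only $b-1$ guards remain, and the threshold requires all of them.

Consequently, guards hit all ballots of the tables $\pi'\ne\pi$, and $S$ contains no element of these ballots from the first three levels. The elements $s_{z,z'}$ have weight zero, so $x_3$ forces all $2g-2$ remaining selectors of table $\pi$. Every $c_{\omega'}$ of this table with $\omega'\ne\omega$ shares a ballot with one of them and is not selected. Finally, each element $f$ or $f'$ is determined by the rest of its ballot. Thus $S=S(X,\omega)$ for a closed set $X$. ∎

#### 3.2.3 Small Compressions Give Short Refutations

The deletion step in the next proof follows the collision idea of [20]. Here it is applied to the assignments of one block at a time, with the formula held fixed.

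**Proposition 1.** *Let $d\ge1$ be an integer and $0<\varepsilon\le1$. Suppose that CSS instances with $b^d$ targets, $b\ge2$, reduce to instances of a problem $\Pi$ with parameter $p=O(|J|+|D|+b)$, in time polynomial in their size and in the values of their numbers. If $\Pi$ has a compression of size $O(p^{d+1-\varepsilon})$, then Hypothesis 1 fails.*

*Proof.* Let $\varphi$ be a 3-CNF formula with at most $N_0\ge2$ variables and at most $N_0$ clauses, which we may assume to be nonempty. Put
$$\delta=\frac{\varepsilon}{d+3},\qquad r=\lceil N_0^\delta\rceil,\qquad B=\lceil N_0/r\rceil,\qquad N=rB,\qquad T=N^d.$$
Add unused variables so that there are $N=\Theta(N_0)$, and split them into $r$ blocks of size $B$.

Let $\psi$ be $\varphi$ together with unit clauses fixing some initial blocks, and consider the next block. Call an assignment to this block *good* if it extends to a satisfying assignment of $\psi$. For a set $\mathcal A$ of $T$ assignments to the block, apply Lemma 6, then the reduction with $b=N$, and then the compression. This computes a string $F(\mathcal A)$ in time $2^{O(B\log N)}$. The string determines whether $\mathcal A$ contains a good assignment. Its length is $O((Nr)^{d+1-\varepsilon})$, and hence at most $T\lambda$ for a suitable integer
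$$\lambda=O(N^{1-\varepsilon}r^{d+1}).$$

Start with the set $R$ of all $2^B$ assignments to the block. While $|R|\ge T2^{\lambda+1}$, we have
$$\binom{|R|}{T}\ge\Bigl(\frac{|R|}{T}\Bigr)^T\ge2^{T\lambda+1},$$
which exceeds the number of strings of length at most $T\lambda$. So $R$ has distinct $T$-subsets $\mathcal A,\mathcal A'$ with $F(\mathcal A)=F(\mathcal A')$. Guess two distinct $T$-subsets, compute both strings, and reject if they differ. Otherwise delete one member of $\mathcal A\setminus\mathcal A'$ from $R$. If the deleted assignment is good, then $\mathcal A'$ also contains a good assignment. Hence $R$ never loses its last good assignment.

Once $|R|<T2^{\lambda+1}$, recurse on every member of $R$, fixing the block accordingly. At depth $r$ all variables are fixed. Accept if none of the resulting assignments satisfies $\varphi$.

Correct guesses always exist, so an unsatisfiable formula has an accepting run. For a satisfiable formula, every run either fails a comparison or reaches a satisfying assignment, and so rejects.

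The recursion has at most $(r+1)(T2^{\lambda+1})^r$ nodes. Each performs at most $2^B$ deletions and takes time $2^{O(B\log N)}$. The logarithm of the total time is
$$O(r\lambda+r\log N+B\log N)=O\bigl(N^{1-\varepsilon+(d+2)\delta}+N^{1-\delta}\log N\bigr)=O(N^{1-\delta/2}).$$
This contradicts Hypothesis 1. ∎

*Proof of Theorem 2.* We may assume $\varepsilon\le1$. Constructions 4 and 5 have budgets $O(|J|+|D|+b)$. By Lemmas 2, 7, and 8, Proposition 1 applies to the parameter $k$, with $d=\tau$ for GCSE and $d=\tau-1$ for QCSE.

For QCSE and the parameter $m$, take $d=1$. Repeat some of the $b$ targets to obtain $\lceil\sqrt b\rceil^2$ of them. Apply Construction 5 with three levels, and add $\tau-3$ empty levels with budget and threshold zero. Lemma 2 then gives $m=O(|J|+|D|+b)$. ∎

## 4 Tractability

We now match all the lower bounds for fixed $\tau$. We begin with the running time, which also limits the number of bits in a weight.

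### 4.1 Branching on One Nomination at a Time

**Theorem 3.** *GCSE and QCSE are solvable in time $\tau^{k\tau}\operatorname{poly}(n+m+\tau)$.*

*Proof.* Start with $S=\emptyset$, and abandon a branch as soon as it exceeds a budget. If some ballot $e$ has $|S\cap e|<y$, branch on adding one element of $e\setminus S$. Otherwise we are at a leaf. For QCSE, test whether $S$ is a solution. For GCSE, first fill the unused budget of each level with its heaviest remaining elements, as far as there are any, and then test. The search tree has depth at most $k\tau+1$ and at most $\tau$ children per node.

If $S^*$ is a solution, some branch reaches a leaf with $S\subseteq S^*$. For GCSE, the filled set is at least as heavy as $S^*$ in every level, so it is a solution. For QCSE we have $S=S^*$, because any further element lies in a ballot that $S$ already hits $y$ times. ∎

This algorithm is polynomial if $n\ge\tau^{k\tau}$, and exhaustive search is polynomial if $n\ge2^{m\tau}$. Since $x\le n$, we obtain the following.

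**Corollary 1.** *In polynomial time, we can either solve the instance or conclude that $x<\min\{\tau^{k\tau},2^{m\tau}\}$.*

### 4.2 Matching Data Reduction

**Theorem 4.**

1. *For fixed $\tau\ge2$, GCSE has compressions of sizes $O(k^\tau\log(k+x+2))$, $O(k^{\tau+1})$, and $O(m^\tau)$.*
2. *For fixed $\tau\ge3$, QCSE has compressions of sizes $O(k^{\tau-1}\log(k+x+2))$, $O(k^\tau)$, $O(m\log(m+x+2))$, and $O(m^2)$.*
3. *For unbounded $\tau$, QCSE has a compression of size $O(m^2\tau^2)$.*

We compute the weights once and from then on store them in binary, independently of the ballots. Replacing a weight above $x$ by $x$ does not change the solutions. Put $K=k\tau$, so that every solution has at most $K$ elements.

A *sunflower* is a family of distinct sets whose pairwise intersections all equal one *core*. The parts outside the core are its *petals*. We use the lemma of Erdős and Rado [9] and a variant with the same proof.

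**Lemma 9** ($\star$). *Let $\mathcal F$ be a family of $j$-element sets, and let $j,q\ge1$. A sunflower of $q+1$ sets can be found in polynomial time if $|\mathcal F|>j!\,q^j$. If no two sets share $j-1$ elements, then $|\mathcal F|>j!\,q^{j-1}$ suffices.*

**Data Reduction Rule 1** (GCSE). If $K+2$ ballots of equal size form a sunflower, delete one of them.

A solution of the reduced instance misses one of the $K+1$ remaining petals. It therefore hits the core, and with it the deleted ballot, at least $y$ times.

*Proof of Theorem 4(1).* By Lemma 9, Rule 1 reduces the number of ballots to $O(k^\tau)$. Among the elements in no remaining ballot, keep only the $k$ heaviest of each level. This is safe, since a solution can exchange a discarded element for an unused kept one. There remain $O(k^\tau)$ elements and ballots, each described by $O(\log(k+x+2))$ bits. By Corollary 1, we may assume that this logarithm is $O(k)$.

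For the parameter $m$, store one bit for each of the $(m+1)^\tau$ possible ballots, together with the at most $m\tau$ weights. By Corollary 1, the weights take $O(m^2)$ bits in total. ∎

For QCSE we also use the observation from Example 1. Give every element a *cost*, initially one, and require each level of a solution to have total cost at most $k$. Costs stay positive, so solutions still have at most $K$ elements. Duplicate ballots are removed after each step.

**Data Reduction Rule 2** (QCSE). If $K+1$ ballots of equal size form a sunflower, delete all its petal elements from $V$ and from every ballot.

A solution misses one petal and hence hits the core exactly $y$ times. It then misses every petal.

**Data Reduction Rule 3** (QCSE). If there are distinct ballots $Y\cup\{u\}$ and $Y\cup\{v\}$ of size $\tau$, identify $u$ with $v$, and add their costs and their weights.

Every solution contains both elements or neither. Since $|Y|=\tau-1$, they lie in the same level, and so no ballot contains both. Thus the solutions before and after the rule correspond bijectively.

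*Proof of Theorem 4(2) and (3).* Apply Rule 3 whenever possible, and Rule 2 whenever Lemma 9 supplies a sunflower. Each application decreases $|V|$. At the end, no two ballots of size $\tau$ share $\tau-1$ elements. By Lemma 9, the number of ballots is at most
$$\tau!\,K^{\tau-1}+\sum_{j=0}^{\tau-1}j!\,K^j=O(k^{\tau-1}).$$
Every remaining element still lies in a ballot, so there are $O(k^{\tau-1})$ elements. After capping costs at $k+1$ and weights at $x$, the instance takes $O(k^{\tau-1}\log(k+x+2))$ bits. Corollary 1 gives the bound $O(k^\tau)$.

For the parameter $m$ we remove linearly dependent constraints, as in Jansen and Pieterse [13]. Each ballot is a linear equation in the at most $m\tau$ indicator variables of the elements. By Gaussian elimination over $\mathbb Q$, keep at most $m\tau+1$ of these equations that span all of them, right-hand sides included. Together with the weights they take
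$$O\bigl(m\tau^2\log(m+1)+m\tau\log(x+2)\bigr)$$
bits, with an absolute hidden constant. By Corollary 1, this is $O(m^2\tau^2)$. ∎

**Corollary 2** ($\star$). *For every fixed $\tau$, both problems have problem kernels of size polynomial in $k$. For unbounded $\tau$, QCSE has a problem kernel of size polynomial in $m+\tau$. For fixed $\tau\ge3$, each size bound $L$ in Theorem 4(1) and (2) yields a problem kernel of size $O(L\log(L+2))$.*

**Remark 1.** The bounds for $k$ in Theorem 2 themselves imply a strong time lower bound for 3-SAT. Suppose that 3-SAT instances of size $N$ were solvable in time $2^{O(N^\gamma)}$ for every $\gamma>0$. By Corollary 2, our problems would be solvable for fixed $\tau$ in time $2^{O(k^\gamma)}\operatorname{poly}(n+m)$ for every $\gamma>0$. As in Corollary 1, we could then assume $x<2^{k^\gamma}$. Theorem 4 would give compressions of size $O(k^{\tau+\gamma})$ for GCSE and $O(k^{\tau-1+\gamma})$ for QCSE. ◁

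## 5 Epilogue

Under the stated assumptions, the compression exponent for the committee size follows a simple rule. It starts at the number of levels, drops by one if satisfaction must be exact, and rises by one if the score threshold is unrestricted. For the number of candidates the two problems differ more: the exponent grows with $\tau$ for GCSE, but never exceeds two for QCSE.

**Other Variants.** Our upper bounds allow any $y$, and our lower bounds need only $y=1$. For GCSE with fixed $1\le y<\tau$, the exponents for $k$ in Table 1 hold with $\tau-y+1$ in place of $\tau$, under the same assumptions.

For the upper bounds, reject if some ballot has fewer than $y$ elements. Otherwise store the weights, replace each ballot $e$ by its subsets of size $|e|-y+1$, and require each subset to be hit at least once. For the lower bounds, start from $\tau-y+1$ levels and add $y-1$ levels in which all agents nominate the same candidate.

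**Outlook.** For two-level GCSE with scores, we match the lower bounds by compressions. Can problem kernels attain the same exponents? It is also open whether Hypothesis 1 can be weakened, what the exponents of QCSE are for fixed $y\ge2$, and whether the factor $\tau^{k\tau}$ can be improved to $\tau^{o(k\tau)}$ for unbounded $\tau$.

## References

[1] H. L. Bodlaender, B. M. P. Jansen, S. Kratsch. Kernelization lower bounds by cross-composition. *SIAM J. Discrete Math.* 28(1), 2014.

[2] P. Böhm, R. Bredereck, T. Fluschnik. Properties of egalitarian sequences of committees: Theory and experiments. arXiv:2508.14439, 2025.

[3] M. L. Carmosino, J. Gao, R. Impagliazzo, I. Mihajlin, R. Paturi, S. Schneider. Nondeterministic extensions of the Strong Exponential Time Hypothesis and consequences for non-reducibility. *ITCS*, 2016.

[4] M. Cygan et al. *Parameterized Algorithms*. Springer, 2015.

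[5] H. Dell, D. Marx. Kernelization of packing problems. *SODA*, 2012.

[6] H. Dell, D. van Melkebeek. Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. *J. ACM* 61(4), 2014.

[7] E. M. Deltl, T. Fluschnik, R. Bredereck. Algorithmics of egalitarian versus equitable sequences of committees. *IJCAI*, 2651–2658, 2023. Numbering as in arXiv:2306.14850.

[8] E. Elkind, T. Y. Neoh, N. Teh. Temporal elections: Welfare, strategyproofness, and proportionality. arXiv:2408.13637, 2024.

[9] P. Erdős, R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.* 35, 1960.

[10] M. Etscheid, S. Kratsch, M. Mnich, H. Röglin. Polynomial kernels for weighted problems. arXiv:1507.03439, 2015.

[11] L. Fortnow, R. Santhanam. Infeasibility of instance compression and succinct PCPs for NP. *J. Comput. Syst. Sci.* 77(1), 2011.

[12] B. M. P. Jansen. Constrained bipartite vertex cover: The easy kernel is essentially tight. *STACS*, 2016.

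[13] B. M. P. Jansen, A. Pieterse. Optimal sparsification for some binary CSPs using low-degree polynomials. *ACM Trans. Comput. Theory* 11(4), 2019.

[14] B. M. P. Jansen, S. K. Roy, M. Włodarczyk. On the hardness of compressing weights. arXiv:2107.02554, 2021.

[15] S. Kratsch, M. Wahlström. Preprocessing of Min Ones problems: A dichotomy. *ICALP*, 2010.

[16] M. Kundu, F. Panolan, S. Saurabh, J. Xue, M. Zehavi. After ETH: Foundations of subexponential parameterized algorithms. arXiv:2612.03668, 2026.

[17] S.-Y. Kuo, W. K. Fuchs. Efficient spare allocation for reconfigurable arrays. *IEEE Design & Test of Computers* 4(1), 1987.

[18] MIT Hardness Group et al. ETH is dead, long live SH. arXiv:2611.02650, 2026.

[19] T. J. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.

[20] Kernelization lower bounds under $\mathrm{NP}\ne\mathrm{coNP}$. arXiv:2612.25558, 2026.

## Appendix

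### A.1 Proof of Lemma 2

Put $Z=|\mathcal E|+1$, and let $Z\mu(e)+1$ agents cast each ballot $e$. A ballot meets $S_t$ at most once, so the new score of $S_t$ lies between $Zw(S_t)$ and $Zw(S_t)+Z-1$. It is therefore at least $Zx_t$ if and only if $w(S_t)\ge x_t$.

Set $x=k+Z\max_tx_t$. Add $k-k_t\ge1$ new elements to level $t$. Add $x-Zx_t\ge k$ agents who each nominate one of these elements and nothing else, with every new element nominated at least once. Since $y=1$, every solution contains all new elements. They leave budget $k_t$ and required score $Zx_t$ for the old elements. Finally, name the elements of each level by distinct members of a common candidate set.

If all thresholds are zero, set $x=0$ and $k=\max_tk_t$, and use one agent for each of the $k-k_t$ new elements. ∎

### A.2 Proof of Lemma 9

Start with $Y=\emptyset$. While $|Y|<j$, greedily choose a maximal family of members of $\mathcal F$ that contain $Y$ and are pairwise disjoint outside $Y$. If it has more than $q$ members, we have found the sunflower. Otherwise its members have at most $(j-|Y|)q$ elements outside $Y$, and every member of $\mathcal F$ containing $Y$ contains one of these elements. Add to $Y$ the element that occurs most often in such members.

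Suppose that no sunflower is found. When $|Y|=j-1$, the set $Y$ lies in at least $|\mathcal F|/(j!\,q^{j-1})$ members. When $|Y|=j$, it lies in at least $|\mathcal F|/(j!\,q^j)$ members. The latter number is at most one. So is the former if no two sets share $j-1$ elements. ∎

### A.3 Proof of Corollary 2

Both problems with $\tau=1$, and QCSE with $\tau=2$, are polynomial-time solvable [7, Theorem 1]. In all other cases the problem is NP-hard by the same theorem, and the compressed problem lies in NP. Reducing the latter back to the former gives a polynomial kernel.

Now fix $\tau\ge3$ and consider a compressed instance with size bound $L$. Build a Boolean circuit with one input per element that tests whether the selected set is a solution. Each ballot needs $O(1)$ gates. A balanced tree of adders sums $q$ numbers of $\beta\ge1$ bits with $O(q\beta)$ gates, which handles the costs and weights. The circuit thus has $O(L)$ gates.

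Replacing each gate by clauses gives an equivalent 3-SAT instance with $O(L)$ variables and clauses. A further local replacement gives such an instance of Exactly 1-in-3 SAT [19]. Construction 2 of [7] maps a formula with $N$ variables and $N'$ clauses to a three-level instance with $6N+N'$ agents, $2N$ candidates, $x=0$, and $y=1$. It reduces 3-SAT to GCSE and Exactly 1-in-3 SAT to QCSE [7, Proposition 3]. Adding $\tau-3$ empty levels gives an equivalent instance of $O(L\log(L+2))$ bits. ∎
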